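\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Dunkl processes on the circle and the\\ intertwining operator of an affine root system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Dunkl processes of affine root systems, whose radial parts include Dyson's Brownian motion on the circle at every inverse temperature $\beta>0$. For every crystallographic root system and all positive multiplicities, we construct these processes and show that they have a Dunkl kernel and a positive intertwining operator. This extends the basic theorems of Dunkl, Opdam and R\"osler from finite to affine reflection groups. First, we prove that the position at time $t$ can be obtained by running a free Brownian motion for the same time and then applying an explicit Markov kernel that does not depend on the starting point. We then prove that the transition density itself is the affine Dunkl kernel. Up to a constant, it is the only $C^1$ solution with bounded orbit sums of a first-order differential-reflection system in which $t$ is a parameter. Along each orbit of the affine Weyl group, it also solves a closed system of ordinary differential equations in $t$. In the freezing regime, the process started at the Fekete point becomes a Haldane--Shastry random walk on the affine Weyl group. We find that its distribution at any positive time is, up to a constant, the only summable solution of an explicit eigenvalue equation.
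\end{abstract}

\section{Introduction}

We consider a family of systems in which Brownian particles are repelled by a periodic array of mirrors and occasionally jump across them. The basic example comes from Dyson's model of $n$ particles on the circle \cite{Dyson,CL},
\begin{equation}\label{dyson}
\ud X_i=\ud B_i+\frac{\beta}{4}\sum_{j\neq i}\cot\frac{X_i-X_j}{2}\ud t,\qquad i=1,\ldots,n .
\end{equation}
Since $\frac12\cot\frac u2=\sum_{m\in\ZZ}(u-2\pi m)^{-1}$, each particle feels the log-potential of all the periodic images of the others. Throughout, a sum over $m\in\ZZ$ means the limit of the sums over $|m|\leq M$.

In general, let $R$ be a crystallographic root system spanning $\RR^N$, not necessarily reduced, with positive roots $R_+$ and coroots $\alpha^\vee=2\alpha/|\alpha|^2$. Let $k_\alpha>0$ be multiplicities invariant under the Weyl group. \emph{These assumptions hold in the whole paper.} An affine root is a pair $a=(\alpha,m)\in R_+\times\ZZ$, and we write
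\[
a(x)=\alpha\cdot x-2\pi m,\qquad \sigma_ax=x-a(x)\alpha^\vee,\qquad k_a=k_\alpha .
\]
The reflections $\sigma_a$ in the mirrors $a(x)=0$ generate the affine Weyl group $W$. This group permutes the alcoves cut out by the mirrors simply transitively, and it contains the translations by the lattice $\Lambda$ spanned by the vectors $2\pi\alpha^\vee$. We set
\[
w(x)=\prod_{\alpha\in R_+}\Big|\sin\frac{\alpha\cdot x}{2}\Big|^{2k_\alpha},\qquad
\rho=\frac12\sum_{\alpha\in R_+}k_\alpha\alpha .
\]
The \emph{affine Dunkl process} is the process on $\RR^N$ whose transition probability density (TPD) obeys the Kolmogorov backward equation (KBE) $\partial_tp=\frac12Lp$, where
\begin{equation}\label{L}
Lf(x)=\Delta f(x)+\nabla\log w(x)\cdot\nabla f(x)-\sum_ak_a|\alpha|^2\,\frac{f(x)-f(\sigma_ax)}{a(x)^2}.
\end{equation}

The second term of \eqref{L} is the repulsion from the mirrors, because $\nabla\log w=2\sum_ak_a\alpha/a$. The third term produces the jumps, and it vanishes on $W$-invariant functions. The radial part, that is, the process seen modulo $W$, is therefore a diffusion in an alcove. For $R=A_{n-1}$ and $k=\beta/2$ it is \eqref{dyson} with the centre of mass removed. For $R=BC_N$ it is a $\beta$-Jacobi process, the compact counterpart of the interacting Bessel processes. The radial semigroups were studied by Remling and R\"osler \cite{RR}, and the process with jumps was constructed in rank one by Chapon \cite{Chapon}.

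If only the mirrors through the origin are kept, one obtains the ordinary Dunkl processes \cite{RV}. Their analysis rests on the commuting Dunkl operators \cite{Dunkl89}. These operators have a unique normalized joint eigenfunction, the Dunkl kernel \cite{Dunkl91,Opdam93}. They are also conjugate to the partial derivatives by Dunkl's intertwining operator, which is positive by a theorem of R\"osler \cite{Rosler99}. Andraus, Katori and Miyashita \cite{AKM} used this operator to study the freezing regime $\beta\to\infty$ of the interacting Bessel processes, and they related Dunkl processes to Calogero--Moser systems in a harmonic trap. They closed by asking for the corresponding picture on the circle, where the Calogero--Moser--Sutherland (CMS) systems and the Haldane--Shastry chain \cite{Haldane,Shastry} should appear.

Some pieces of that picture are known. The CMS systems are diagonalized by Cherednik's operators \cite{Cherednik91,Opdam95}, and McSwiggen and Sahi \cite{MS} recently proved that the Opdam--Cherednik kernel is the Laplace transform of a positive measure. These results concern the eigenfunctions, in terms of which the TPD is an oscillating series. For $\beta=2$, where a compact Lie group is available, Frenkel \cite{Frenkel} identified the radial TPD with an orbital integral of the loop group, and Defosseux \cite{Defosseux} developed the probabilistic side of this identification. We know of no Dunkl kernel or intertwining operator for affine root systems at general multiplicities. The usual construction, which proceeds degree by degree on polynomials, is not available, because the affine Dunkl process has no first moment.

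In the present paper, we construct both objects. Theorem~\ref{thm:free} reduces the process to a free Brownian motion followed by a sequence of random kicks away from the mirrors. Theorem~\ref{thm:kernel}, our main result, identifies the TPD with the Dunkl kernel of the affine root system and gives the positive intertwining operator. Theorem~\ref{thm:freezing} treats the freezing regime.

The proofs use two ideas from earlier work. The strategy for positivity is that of R\"osler \cite{Rosler99}: one conjugates the contribution of each mirror by the free heat semigroup. Our Lemma~\ref{lem:mirror} is a probabilistic form of her rank-one calculation. The commutativity of the affine Dunkl operators is reduced to that of Cherednik's operators. Sums over affine roots of this kind appear in \cite{Cherednik95}, and representations on exponentials with arbitrary real frequencies appear in \cite{SSV}. The new step is to differentiate with respect to the frequency. This yields a Galilean symmetry of \eqref{L} that is lost when the process is projected to the torus.

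The results are stated and illustrated in Section~\ref{sec:main}. Section~\ref{sec:operators} describes how the affine Dunkl operators act on exponentials. The theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:remarks} contains remarks and open problems. The calculations behind Section~\ref{sec:operators} are in the appendix.

\section{Main results}\label{sec:main}

For comparison, we recall that the TPD of an ordinary Dunkl process, taken with respect to its weight function, is a time-dependent constant times
\begin{equation}\label{finite}
\e^{-(|x|^2+|y|^2)/2t}\,V\e^{x\cdot y/t},
\end{equation}
where the intertwining operator $V$ acts on $y$ \cite{Rosler98}. We will obtain a formula of the same form for \eqref{L}.

Let $e_\lambda(x)=\e^{\ii\lambda\cdot x}$, and let $\cE$ be the linear span of the $e_\lambda$ with $\lambda\in\RR^N$. We will see that $L$ maps $\cE$ into itself. We denote by $g_t(x)=(2\pi t)^{-N/2}\e^{-|x|^2/2t}$ the Gaussian density and by $G_tf=g_t*f$ the semigroup of free Brownian motion. Markov kernels are identified with the operators that they induce on bounded functions.

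\subsection{Reduction to free Brownian motion}

A \emph{kick of strength $s>0$ from the mirror $a$} moves a point $z$ perpendicularly to that mirror. The signed distance $d=a(z)/|\alpha|$ is replaced by a random number $r$ with density
\begin{equation}\label{kick}
j_s(d,r)=\frac{|r+d|}{2s}\,\e^{-(r^2-d^2)/2s},\qquad |r|>|d| .
\end{equation}
In other words, $r^2-d^2$ is exponential with mean $2s$, and the sign of $r$ is chosen so that its mean, given $|r|$, is $d$.

Fix $t>0$ and an integer $M>1/t$. For each affine root $a=(\alpha,m)$ with $|m|<M$, take an independent Poisson process of strengths with intensity
\begin{equation}\label{intensity}
\Big(1-\frac{|m|}{M}\Big)\,k_a\,\frac{\ud s}{s},\qquad \frac1M<s\leq t .
\end{equation}
Starting from $z$, apply these finitely many kicks in order of decreasing strength, and call the final position $Z^M$.

\begin{theorem}\label{thm:free}
\textup{(i)} There is exactly one family of Markov kernels $(P_t)_{t\geq0}$ on $\RR^N$ such that $P_th=h+\frac12\int_0^tP_sLh\ud s$ for all $h\in\cE$. It is a semigroup, it commutes with $W$, and $P_t(x,\cdot)$ is weakly continuous in $(t,x)$.

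\textup{(ii)} For all $t>0$ and $z\in\RR^N$, the law of $Z^M$ converges as $M\to\infty$ to a probability measure $K_t(z,\cdot)$, and
\begin{equation}\label{factor}
P_t=G_tK_t .
\end{equation}

\textup{(iii)} If $t'>t$, there is no Markov kernel $K$ such that $P_t=G_{t'}K$.
\end{theorem}

Part (i) defines the affine Dunkl process. By part (ii), its position at time $t$ can be sampled by running a free Brownian motion from $x$ for time $t$, forgetting $x$, and applying the kicks. Estimates for Gaussian convolutions thus carry over with the same constants, whatever the rank and the multiplicities.

\begin{corollary}\label{cor}
\textup{(i)} For every $\beta>0$ and $t>0$, the law of the unordered configuration of \eqref{dyson} at time $t$ is obtained from that of $n$ independent Brownian motions on the circle at time $t$, with the same starting points, by applying a Markov kernel that does not depend on those points.

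\textup{(ii)} For every bounded measurable real function $f$ and every $t>0$,
\begin{equation}\label{derivs}
\sum_{j=0}^\infty\frac{t^j}{j!}\,|\nabla^jP_tf|^2\leq P_t(f^2),
\end{equation}
where $|\nabla^ju|^2$ is the sum of the squares of the $N^j$ partial derivatives of order $j$. If $f\geq0$ and $P_tf\not\equiv0$, then also $\nabla^2\log P_tf\geq-t^{-1}I$.
\end{corollary}

\subsection{The affine Dunkl kernel and intertwining operator}

For $\xi\in\RR^N$ and $x$ off the mirrors, we define the affine Dunkl operator by
\begin{equation}\label{T}
T_\xi f(x)=\partial_\xi f(x)+\sum_ak_a\,(\alpha\cdot\xi)\,\frac{f(x)-f(\sigma_ax)}{a(x)} .
\end{equation}
We write $T_1,\ldots,T_N$ for the operators in the coordinate directions. We also write $T^{(t)}_\xi$ for the operator obtained by replacing $f(\sigma_ax)$ in \eqref{T} with
\[
\e^{(|x|^2-|\sigma_ax|^2)/2t}f(\sigma_ax).
\]
This is the way in which an affine Weyl group acts in the theory of theta functions. The extra factor equals one for the mirrors through the origin.

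\begin{theorem}\label{thm:kernel}
\textup{(i)} For $t>0$ we have $P_t(x,\mathrm{d}y)=q_t(x,y)w(y)\ud y$, where $q_t$ is strictly positive, symmetric, real analytic in $(x,y)$ and continuous in $(t,x,y)$. The series $\sum_{\gamma\in W}q_t(\gamma x,y)$ converges locally uniformly in $(t,x,y)$ and is bounded for each $t$. The KBE $\partial_tq_t=\frac12Lq_t$ holds in the variable $x$ off the mirrors.

\textup{(ii)} With $T_\xi$ acting on $x$ off the mirrors,
\begin{equation}\label{first}
T_\xi\,q_t(x,y)=\frac{\xi\cdot(y-x)}{t}\,q_t(x,y).
\end{equation}
Moreover, for all $x$ and $y$,
\begin{equation}\label{ode}
\frac{\partial}{\partial t}q_t(x,y)=\Big(\frac{|x-y|^2}{2t^2}-\frac{N}{2t}+\frac{|\rho|^2}{2}\Big)q_t(x,y)-\frac1t\sum_ak_a\,q_t(\sigma_ax,y).
\end{equation}

\textup{(iii)} Fix $t>0$ and $y$. Suppose that $f\in C^1(\RR^N)$, that $\sum_{\gamma\in W}|f(\gamma x)|$ is bounded, and that $f$ solves \eqref{first} for all $\xi$. Then $f$ is a constant multiple of $q_t(\cdot,y)$.

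\textup{(iv)} For every $t>0$ and $y$ there is a unique positive measure $\mu_{t,y}$ on $\RR^N$ such that, for all $x$,
\begin{equation}\label{laplace}
q_t(x,y)=(2\pi t)^{-N/2}\,\e^{-(|x|^2+|y|^2)/2t}\int\e^{x\cdot z/t}\,\mu_{t,y}(\mathrm{d}z).
\end{equation}
The positive operator $V_t\phi(y)=\int\phi\ud\mu_{t,y}$ satisfies
\begin{equation}\label{intertwine}
T^{(t)}_\xi V_t\phi=V_t\partial_\xi\phi
\end{equation}
off the mirrors, whenever $\phi$ is a polynomial times an exponential $\e^{\zeta\cdot z}$, $\zeta\in\mathbb{C}^N$. It is given in terms of the kicks by
\begin{equation}\label{adjoint}
\e^{-|y|^2/2t}w(y)\ud y\;\mu_{t,y}(\mathrm{d}z)=\e^{-|z|^2/2t}\ud z\;K_t(z,\mathrm{d}y).
\end{equation}
\end{theorem}

Formula \eqref{laplace} is the analogue of \eqref{finite}. The operator $V_t$ depends on $t$ because the period fixes a length scale. Equation \eqref{first} contains no time derivative, so part (iii) characterizes the TPD at one time without reference to earlier times. Equation \eqref{ode} contains no space derivative, so it is a closed linear system of ordinary differential equations for the numbers $q_t(\gamma x,y)$, $\gamma\in W$. For finite groups the corresponding system is the equation for the Dunkl kernel along rays, used for instance in \cite{RdJ}.

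These equations also bring in the harmonic trap of \cite{AKM}. For reduced $R$, the usual conjugation by $w^{1/2}$ turns $\frac12(|\rho|^2-L)$ into the CMS Hamiltonian with exchange terms. Comparing the KBE with \eqref{ode}, we find that $\psi=w^{1/2}q_{1/\omega}(\cdot,y)$ satisfies, off the mirrors,
\[
\Big[-\frac12\Delta+\sum_a\frac{|\alpha|^2}{2}\,\frac{k_a(k_a-\sigma_a)}{a(x)^2}+\frac{\omega^2}{2}|x-y|^2-\omega\sum_ak_a\sigma_a\Big]\psi=\frac{N\omega}{2}\,\psi .
\]
Thus the TPD at time $t$ gives a nonnegative eigenfunction of the periodic system placed in a trap of frequency $1/t$, with a uniform exchange term added.

\subsection{Freezing regime of affine Dunkl processes}

We now put $k_\alpha=\beta c_\alpha$, keep $c_\alpha>0$ fixed and let $\beta\to\infty$. Write $\rho_c=\frac12\sum_{\alpha\in R_+}c_\alpha\alpha$. The function $\log w$ is strictly concave in each alcove and tends to $-\infty$ at its boundary. We fix an alcove and denote the point of maximum by $z_*$. This \emph{Fekete point} does not depend on $\beta$.

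Consider the random walk on the orbit $Wz_*\cong W$ that jumps from $y$ to $\sigma_ay$ at rate $c_a|\alpha|^2/(2a(y)^2)$. Its total jump rate is finite and constant. Modulo $\Lambda$, its generator is minus the Haldane--Shastry Hamiltonian of the root system, as one expects from the freezing trick \cite{Poly}. Let $\Pi_\tau(y)$ be the probability that the walk goes from $z_*$ to $y$ in time $\tau$.

\begin{theorem}\label{thm:freezing}
For every $\tau>0$, the measures $P_{\tau/\beta}(z_*,\cdot)$ converge weakly to $\Pi_\tau$ as $\beta\to\infty$. For all $y\in Wz_*$,
\begin{align}
\sum_ac_a\,\Pi_\tau(\sigma_ay)&=\Big(\frac{\tau|\rho_c|^2}{2}+\frac{|y-z_*|^2}{2\tau}\Big)\Pi_\tau(y),\label{ground}\\
\sum_a\frac{c_a\,\alpha}{a(z_*)}\,\Pi_\tau(\sigma_ay)&=\frac{z_*-y}{\tau}\,\Pi_\tau(y).\label{gaudin}
\end{align}
Every absolutely summable solution of \eqref{ground} on $Wz_*$ is a multiple of $\Pi_\tau$.
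\end{theorem}

For $R=A_{n-1}$ the Fekete point is the equally spaced configuration, and the theorem takes the following form. Place a labelled particle at each site of $\ZZ$. For $i\not\equiv j\pmod n$, let the periodic transposition $r$ that exchanges the sites $i+mn$ and $j+mn$ for all $m$ occur at rate $(i-j)^{-2}$. Let $\Pi(\gamma)$ be the probability that at time $s$ the particle from each site $i$ is at $\gamma(i)$. Taking $c=1$ and $\tau=4\pi^2s/n^2$ in \eqref{ground} gives
\begin{equation}\label{HS}
\sum_r\Pi(r\gamma)=\Big[\frac{\pi^2(n^2-1)}{6n}\,s+\frac1{2s}\sum_{i=1}^n(\gamma(i)-i)^2\Big]\Pi(\gamma).
\end{equation}
Note that all periodic transpositions have the same weight on the left, although their rates differ.

The case $n=2$ provides an independent check. There $l=\gamma(1)-1$ jumps by each odd integer $j$ at rate $j^{-2}$, and a Fourier integral gives
\[
\Pi(l)=\frac s2\cdot\frac{1-(-1)^l\e^{-\pi^2s/2}}{l^2+\pi^2s^2/4}.
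\]
Both sides of \eqref{HS} then equal $\frac12(1-(-1)^l\e^{-\pi^2s/2})$.

\section{The affine Dunkl operators on exponentials}\label{sec:operators}

We split $L$ into the contributions of the individual mirrors,
\begin{equation}\label{D}
\frac12L=\frac12\Delta+D,\qquad D=\sum_ak_aD_a,\qquad
D_af=\frac{\partial_\alpha f}{a}-\frac{|\alpha|^2}{2}\,\frac{f-f\circ\sigma_a}{a^2}.
\end{equation}
Let $\ell=\lambda\cdot\alpha^\vee$. Since $e_\lambda\circ\sigma_a=\e^{-\ii\ell a}e_\lambda$, Taylor's formula gives
\begin{equation}\label{Dexp}
D_ae_\lambda=-\frac{|\alpha|^2}{2}\int_0^\ell(\ell-v)\,\e^{2\pi\ii mv}\,e_{\lambda-v\alpha}\ud v .
\end{equation}
A single mirror therefore does not preserve $\cE$, but the sum over $m$ does.

We call $\lambda$ \emph{generic} if $\lambda\cdot\alpha^\vee\notin\ZZ$ for all $\alpha\in R$, and we call the components of the set of generic points \emph{cells}. The root lattice is denoted by $Q$.

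\begin{proposition}\label{prop}
\textup{(i)} For every $\lambda\in\RR^N$,
\begin{equation}\label{triangular}
Le_\lambda=-\Big(|\lambda|^2+\sum_{\alpha\in R_+}k_\alpha|\alpha\cdot\lambda|\Big)e_\lambda
-\sum_{\alpha\in R}\ \sum_{\substack{j\in\ZZ\\0<j<\lambda\cdot\alpha^\vee}}k_\alpha|\alpha|^2(\lambda\cdot\alpha^\vee-j)\,e_{\lambda-j\alpha}.
\end{equation}
All frequencies in the double sum are strictly shorter than $\lambda$. Hence $L$ preserves the finite-dimensional space $\cE_\lambda$ spanned by the $e_\nu$ with $\nu\in\lambda+Q$ and $|\nu|\leq|\lambda|$, and $U_t=\exp(tL/2)$ is defined on $\cE$ for all real $t$.

\textup{(ii)} The operators $T_\xi$ preserve the span of the exponentials with generic frequency. On this span they commute, and
\begin{equation}\label{square}
L=\sum_{j=1}^NT_j^2+|\rho|^2 .
\end{equation}

\textup{(iii)} On the closure of each cell, $U_te_\lambda=\sum_\eta b_\eta(t,\lambda)e_{\lambda+\eta}$, where the sum is finite and the coefficients are entire functions of $(t,\lambda)$. For generic $\lambda$ and all real $t$,
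\begin{equation}\label{boost}
-\ii\frac{\partial}{\partial\lambda_j}U_te_\lambda=(x_j+tT_j)\,U_te_\lambda .
\end{equation}

\textup{(iv)} If $e_{\lambda-\nu}$ is $\Lambda$-periodic, then
\[
\int_{\RR^N/\Lambda}(U_te_\lambda)\,\overline{e_\nu}\,w\ud x=\int_{\RR^N/\Lambda}e_\lambda\,\overline{U_te_\nu}\,w\ud x .
\]
\end{proposition}

The proof is given in the appendix. Equation \eqref{boost} is the Galilean symmetry mentioned in the introduction. For small $\lambda$ the double sum in \eqref{triangular} is empty, so the characteristic function $U_te_\lambda(x)$ of the process is explicit. It is not differentiable at $\lambda=0$ when $t>0$, which shows that the process has no first moment.

\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:free}}

We need one lemma for a single mirror and one for the sum over all mirrors. Let $J_{a,s}$ be the Markov kernel of a kick of strength $s$ from the mirror $a$.

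\begin{lemma}\label{lem:mirror}
For bounded measurable $f$, we have $G_sJ_{a,s}f=(1+sD_a)G_sf$ off the mirror $a$.
\end{lemma}

\begin{proof}
Both $J_{a,s}$ and $D_a$ act only on the signed distance to the mirror, so it suffices to work in one dimension with the mirror at the origin. Let $x\neq0$ be the initial point and $r$ the final point, and put $b=rx/s$. Substituting $d=rv$, we find that the kernel of $G_sJ_{a,s}$ is
\begin{align*}
\int_{-|r|}^{|r|}g_s(d-x)\,j_s(d,r)\ud d
&=\frac{\e^{-(r^2+x^2)/2s}}{\sqrt{2\pi s}}\;\frac{r^2}{s}\int_{-1}^1\frac{1+v}{2}\,\e^{bv}\ud v\\
&=\frac rx\,g_s(r-x)-\frac{s}{2x^2}\big[g_s(r-x)-g_s(r+x)\big].
\end{align*}
In one dimension $D_af(x)=f'(x)/x-(f(x)-f(-x))/2x^2$. The last line is therefore $1+sD_a$ applied to $g_s(r-x)$ in the variable $x$.
\end{proof}

On $\cE$ the operator $G_s$ has the inverse $G_{-s}e_\lambda=\e^{s|\lambda|^2/2}e_\lambda$. We define
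\[
B_s=G_{-s}DG_s\ \text{ on }\cE,\qquad
B^M_s=\sum_{a:\,|m|<M}\Big(1-\frac{|m|}M\Big)k_a\,\frac{J_{a,s}-1}{s}.
\]

\begin{lemma}\label{lem:fejer}
There is a constant $C$, depending only on $R$ and $k$, such that $|B^M_se_\lambda(x)|\leq C(|\lambda|+|\lambda|^2)$. For each $\lambda$, $B^M_se_\lambda(x)\to B_se_\lambda(x)$ as $M\to\infty$, uniformly for bounded $s>0$ and bounded $x$.
\end{lemma}

\begin{proof}
Replacing $(\alpha,m)$ by $(-\alpha,-m)$ changes neither $D_a$ nor $J_{a,s}$, so we may assume that $\ell=\lambda\cdot\alpha^\vee\geq0$. We claim that
\[
\frac{J_{a,s}-1}{s}\,e_\lambda=-\frac{|\alpha|^2}{2}\int_0^\ell(\ell-v)\,\e^{-s|\alpha|^2v(\ell-v)/2}\,\e^{2\pi\ii mv}e_{\lambda-v\alpha}\ud v .
\]
Indeed, $G_s$ maps the left side to $D_aG_se_\lambda$ by Lemma~\ref{lem:mirror}. It maps the right side to the same function, by \eqref{Dexp} and the identity $|\lambda-v\alpha|^2=|\lambda|^2-|\alpha|^2v(\ell-v)$. The claim follows because $G_s$ is injective on bounded continuous functions.

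The weighted sum over $m$ replaces $\e^{2\pi\ii mv}$ by the Fej\'er kernel $F_M(v)$. This kernel is nonnegative and has integral one over each unit interval. Hence the root $\alpha$ contributes at most $\frac12k_\alpha|\alpha|^2\ell(\ell+1)$, which proves the bound.

For continuous $\varphi$ with $\varphi(\ell)=0$, we have
\begin{equation}\label{fejer}
\int_0^\ell\varphi(v)F_M(v)\ud v\ \longrightarrow\ \frac12\varphi(0)+\sum_{0<j<\ell}\varphi(j),
\end{equation}
uniformly over bounded equicontinuous families. By \eqref{triangular}, the resulting limit of $B_s^Me_\lambda$ is $G_{-s}DG_se_\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
For $1/M\leq s\leq t$, let $Z^M_s$ be the position after all kicks of strength greater than $s$. Then $Z^M_t=z$ and $Z^M_{1/M}=Z^M$. As $s$ decreases, this is a jump process with the bounded generator $B^M_s$. Therefore, if $\phi_s$ is a $C^1$ curve in a finite-dimensional subspace of $\cE$,
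\begin{equation}\label{dynkin}
\EE\,\phi_s(Z^M_s)-\phi_t(z)=\int_s^t\EE\big[(B^M_r\phi_r-\partial_r\phi_r)(Z^M_r)\big]\ud r .
\end{equation}
First take $\phi_s=e_\lambda$. Lemma~\ref{lem:fejer} gives $|\EE\,e_\lambda(Z^M_s)-e_\lambda(z)|\leq Ct(|\lambda|+|\lambda|^2)$. The characteristic functions are thus equicontinuous at zero, and the laws of the $Z^M_s$ form a tight family as $s$ and $M$ vary.

Next take $\phi_s=G_{-s}U_se_\lambda\in\cE_\lambda$, which satisfies $\partial_s\phi_s=B_s\phi_s$. By Lemma~\ref{lem:fejer}, $(B^M_r-B_r)\phi_r$ is uniformly bounded and tends to zero uniformly on compact sets, for $r\leq t$. By tightness, the right side of \eqref{dynkin} with $s=1/M$ tends to zero. Since $\phi_{1/M}\to e_\lambda$ uniformly, we obtain
\[
\EE\,e_\lambda(Z^M)\ \longrightarrow\ G_{-t}U_te_\lambda(z).
\]
It follows that $Z^M$ converges in law to a probability measure $K_t(z,\cdot)$ with $K_te_\lambda=G_{-t}U_te_\lambda$. This measure is weakly continuous in $z$, because its characteristic function is continuous in $z$.

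The Markov kernel $P_t=G_tK_t$ therefore agrees with $U_t$ on $\cE$. A probability measure is determined by its values on $\cE$, and $L$ commutes with $W$. Hence $P_t$ has all the properties listed in (i). Conversely, the equation in (i) is a finite linear system on each $\cE_\lambda$, so it forces $P_t=U_t$ on $\cE$. This proves (i) and (ii).

Finally, suppose that $P_t=G_{t'}K$. Then $G_{-t'}U_te_\lambda=Ke_\lambda$ almost everywhere, so this element of $\cE$ is bounded by one. Its coefficients are mean values and are also bounded by one. By \eqref{triangular}, the coefficient of $e_\lambda$ is
\[
\exp\Big(\frac{t'-t}{2}|\lambda|^2-\frac t2\sum_{\alpha\in R_+}k_\alpha|\alpha\cdot\lambda|\Big),
\]
which is unbounded in $\lambda$ if $t'>t$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Take $R=A_{n-1}$ and $k=\beta/2$. Add the centre of mass as an independent Brownian coordinate, which the kicks leave unchanged. Then \eqref{factor} holds on $\RR^n$. The operator $L$ commutes with permutations and with translations by $2\pi\ZZ^n$. So do $P_t$ and $K_t$, and they descend to the circle.

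If $h$ is a symmetric trigonometric polynomial, the last term of \eqref{L} vanishes. It\^o's formula for the solution of \eqref{dyson}, which exists for all $\beta>0$ \cite{CL}, then gives $\frac{\mathrm{d}}{\mathrm{d}t}\EE\,h(X_t)=\frac12\EE\,Lh(X_t)$. These equations form finite linear systems, so $\EE\,h(X_t)=U_th(X_0)$. Such functions $h$ determine the law of the unordered configuration.

(ii) Put $\phi=K_tf$, so that $P_tf=G_t\phi$. By Parseval's identity for Hermite polynomials, the left side of \eqref{derivs} equals $G_t(\phi^2)$. Jensen's inequality gives $\phi^2\leq K_t(f^2)$, and \eqref{derivs} follows. If $f\geq0$, then $\e^{|x|^2/2t}G_t\phi(x)$ is the Laplace transform of a positive measure, so its logarithm is convex.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}

We first construct the density, and then we prove the equations in a weak form.

By a \emph{Gaussian mixture} we mean a function $h=g_s*\nu$, where $\nu$ is a nonzero positive measure. The function $\e^{|x|^2/2s}h(x)$ is convex with values in $(0,\infty]$. Consequently, if $h$ is finite almost everywhere, it is finite everywhere. It then extends to an entire function with
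\begin{equation}\label{complex}
|h(x+\ii v)|\leq\e^{|v|^2/2s}\,h(x).
\end{equation}
By convexity and Cauchy's estimates, each derivative of $h$ is bounded on a given compact set by $C\sum_ih(x_i)$, where $C$ and the finitely many points $x_i$ do not depend on $\nu$. This justifies the differentiations under the integral sign below.

\begin{lemma}\label{lem:density}
There is a density $q_t$ with all the properties in Theorem~\ref{thm:kernel}\textup{(i)}, except possibly the KBE. There are unique measures $\mu_{t,y}$ satisfying \eqref{laplace}, and they satisfy \eqref{adjoint}.
\end{lemma}

\begin{proof}
\emph{Reversibility.} The measure $w(x)\ud x\,P_t(x,\mathrm{d}y)$ is invariant under the diagonal action of $\Lambda$, so it defines a finite measure on the group $(\RR^N\times\RR^N)/\Lambda$. The characters of this group are the functions $\overline{e_\nu(x)}e_\lambda(y)$ with $e_{\lambda-\nu}$ periodic. By Proposition~\ref{prop}(iv), the Fourier transform of the measure is unchanged when $x$ and $y$ are exchanged. Hence the measure is symmetric.

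\emph{Absolute continuity.} In particular, $w\ud x$ is invariant. So if $E$ is a Lebesgue null set, then $P_t(x,E)=0$ for almost all $x$. By \eqref{factor}, the measures $P_t(x,\cdot)$ all have the same null sets, and therefore they are all absolutely continuous.

The right side of \eqref{adjoint} is a finite measure whose marginal in $y$ is a multiple of $P_t(0,\cdot)$. Disintegrating it defines measures $\mu_{t,y}$ that satisfy \eqref{adjoint}. Let $\tilde q_t(x,y)$ be the right side of \eqref{laplace} for these measures. Then \eqref{factor} says that $P_t(x,\mathrm{d}y)=\tilde q_t(x,y)w(y)\ud y$ for every $x$.

\emph{A regular version.} Define
\[
q_t(x,y)=\int\tilde q_{t/2}(x,z)\,\tilde q_{t/2}(y,z)\,w(z)\ud z .
\]
For $f\geq0$, reversibility gives $\int f(y)\tilde q_{t/2}(y,z)w(y)\ud y=P_{t/2}f(z)$ for almost all $z$. Hence $P_t(x,\mathrm{d}y)=q_t(x,y)w(y)\ud y$ for every $x$. The symmetric function $q_t$ is thus a Gaussian mixture on $\RR^{2N}$ that is finite almost everywhere. It is therefore strictly positive and entire.

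By continuity, $q_t(\gamma x,\gamma y)=q_t(x,y)$ for $\gamma\in W$. Together with $q_t(x,y)^2\leq q_t(x,x)q_t(y,y)$, this shows that $q_t$ is bounded.

\emph{Orbit sums and continuity.} The sum
\[
\bar q_t(x,y)=\sum_{\gamma\in W}q_t(\gamma x,y)=\sum_{\gamma\in W}q_t(x,\gamma y)
\]
is also a Gaussian mixture, and its integral against $w(y)\ud y$ over an alcove equals one. So it is finite and continuous. Being $W$-invariant in each variable, it is bounded.

For $0<s<t$ we have $q_t(x,y)=\int P_{t-s}(x,\mathrm{d}z)\,q_s(z,y)$, since both sides are continuous densities of the same measure. The same identity follows for $\bar q$. The weak continuity of $P$ now shows that $q$ and $\bar q$ are continuous in $(t,x,y)$, and Dini's theorem gives the locally uniform convergence.

\emph{The measures $\mu_{t,y}$.} For almost every $y$, the functions $q_t(\cdot,y)$ and $\tilde q_t(\cdot,y)$ agree almost everywhere, and hence everywhere. Thus \eqref{laplace} holds for a dense set of $y$. The continuity theorem for Laplace transforms extends it to every $y$, after redefining $\mu_{t,y}$ on a null set. A measure is determined by its Laplace transform, which gives uniqueness.
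\end{proof}

\begin{lemma}\label{lem:weak}
Let $f=\int\varphi(\lambda)e_\lambda\ud\lambda$ with $\varphi\in C_c^\infty(\RR^N)$, and let $u=P_tf$. For $x$ off the mirrors,
\begin{align}
\int y_jf(y)\,P_t(x,\mathrm{d}y)&=(x_j+tT_j)u(x),\label{weak1}\\
\int|x-y|^2f(y)\,P_t(x,\mathrm{d}y)&=t^2(L-|\rho|^2)u(x)+tNu(x)+2t\sum_ak_au(\sigma_ax),\label{weak2}
\end{align}
and $Lu=2\partial_tu$.
\end{lemma}

\begin{proof}
Fix $x$ off the mirrors. The partial sums $\sum_{|m|\leq M}\e^{2\pi\ii m\ell}/(\alpha\cdot x-2\pi m)$ are bounded uniformly in $M$ and $\ell\in\RR$, because those of $\sum_{m\geq1}\sin(2\pi m\ell)/m$ are. By dominated convergence, $T_j$ and $L$ may be applied under the integral sign to any function $\int\psi(\lambda)e_\lambda\ud\lambda$ with $\psi$ bounded, measurable and compactly supported. By Proposition~\ref{prop}, $u=\int\varphi\,U_te_\lambda\ud\lambda$ and $T_ju$ are functions of this kind. It follows that $Lu=2\partial_tu$ and $\sum_jT_j^2u=(L-|\rho|^2)u$.

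We have $y_jf(y)=\int\ii\,\partial_j\varphi(\lambda)\,e_\lambda(y)\ud\lambda$. By Proposition~\ref{prop}(iii), the function $\lambda\mapsto U_te_\lambda(x)$ is smooth on each closed cell, so it is locally Lipschitz on $\RR^N$. We may therefore integrate by parts with no boundary terms on the walls of the cells. Then \eqref{boost} gives \eqref{weak1}.

Since $P_t$ commutes with $W$, we have $\sum_a|u(\sigma_ax)|\leq\sup_y\sum_a|f(\sigma_ay)|<\infty$. Using $x-\sigma_ax=a(x)\alpha^\vee$ in each term of \eqref{T}, we find
\[
\sum_{j=1}^N\big[T_j(x_ju)-x_jT_ju\big]=Nu+2\sum_ak_a\,u\circ\sigma_a .
\]
Now apply \eqref{weak1} to both $f$ and $y_jf$. The left side of \eqref{weak2} becomes
\[
\sum_j\big[(x_j+tT_j)^2-2x_j(x_j+tT_j)+x_j^2\big]u
=t^2\sum_jT_j^2u+t\sum_j\big[T_j(x_ju)-x_jT_ju\big],
\]
which is the right side of \eqref{weak2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
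\emph{Parts \textup{(i)} and \textup{(ii)}.} Fix $x$ off the mirrors, and insert $u(x)=\int f(y)q_t(x,y)w(y)\ud y$ in Lemma~\ref{lem:weak}. Each reflection comes from at most two affine roots, so the sums over $a$ are controlled by the bounded function $\bar q_t$. Every term in \eqref{weak1} and \eqref{weak2} is then the integral of $f$ against a tempered measure, whose density is $w$ times a continuous function. The admissible functions $f$ are dense in the Schwartz space, so the densities agree.

In this way \eqref{weak1} gives \eqref{first}, and \eqref{weak2} shows that $\frac12Lq_t$ equals the right side of \eqref{ode}. We now replace $Lu$ by $2\partial_tu$ in \eqref{weak2} and integrate over a time interval. The same argument gives the integrated form of \eqref{ode}. The right side of \eqref{ode} is continuous in $(t,x,y)$ by Lemma~\ref{lem:density}. Hence \eqref{ode} holds for all $x$ and $y$, and the KBE follows.

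\emph{Part \textup{(iii)}.} We first show that, for every Schwartz function $v$,
\begin{equation}\label{skew}
\int(v\,T_jf+f\,T_jv)\,w\ud x=0 .
\end{equation}
On functions with bounded orbit sums we can write
\[
T_j=\partial_j+\tfrac12(\partial_j\log w)-S_j,\qquad S_jf=\sum_ak_a\alpha_j\,\frac{f\circ\sigma_a}{a}.
\]
Let $d(x)$ be the distance from $x$ to the nearest mirror. The series $S_jf$ and $S_jv$ converge absolutely, and the sums of their absolute values are $O(1/d)$. The periodic function $w/d$ is locally integrable, because $k>0$. We may therefore substitute $x\mapsto\sigma_ax$ term by term, and this shows that $\int(vS_jf+fS_jv)w\ud x=0$.

The remaining terms in \eqref{skew} add up to $\partial_j(fvw)$. This function is integrable, because \eqref{first} gives $\partial_jf=O(|x|+1/d)$. The function $fvw$ is continuous, integrable, and $C^1$ off the mirrors, so the integral of $\partial_j(fvw)$ vanishes. This proves \eqref{skew}.

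We now run the evolution backwards and put
\[
\Phi(\lambda)=\int f(x)\,U_{-t}e_\lambda(x)\,w(x)\ud x .
\]
This function is continuous on $\RR^N$, by Proposition~\ref{prop}(iii) and because $fw$ is integrable. Let $\varphi$ be smooth with compact support in one open cell. Then $v=\int\varphi\,U_{-t}e_\lambda\ud\lambda$ is a Schwartz function. Using \eqref{boost}, \eqref{skew} and \eqref{first} in turn, we get
\[
\int\ii\,(\partial_j\varphi)\,\Phi\ud\lambda
=\int f\,[(x_j-tT_j)v]\,w\ud x
=\int v\,[(x_j+tT_j)f]\,w\ud x
=y_j\int\varphi\,\Phi\ud\lambda .
\]
Thus $\e^{-\ii\lambda\cdot y}\Phi(\lambda)$ is constant on each cell. By continuity it equals a single constant $C$ on $\RR^N$.

By linearity, $\int f\,(U_{-t}h)\,w\ud x=Ch(y)$ for all $h\in\cE$. The choice $h=U_te_\lambda$ shows that $fw\ud x$ and $CP_t(y,\cdot)$ have the same Fourier transform. Hence $f=Cq_t(\cdot,y)$.

\emph{Part \textup{(iv)}.} Only \eqref{intertwine} remains to be proved. By definition, as operators in $y$,
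\[
T^{(t)}_\xi=\e^{|y|^2/2t}\Big(T_\xi+\frac{\xi\cdot y}{t}\Big)\e^{-|y|^2/2t}.
\]
For $\phi(z)=\e^{x\cdot z/t}$, the function $V_t\phi(y)$ is a constant multiple of $\e^{|y|^2/2t}q_t(y,x)$. So \eqref{first} gives $T^{(t)}_\xi V_t\phi=(\xi\cdot x/t)V_t\phi$, which is \eqref{intertwine}.

By \eqref{complex} and Lemma~\ref{lem:density}, the series in this identity converges locally uniformly for complex $x$, and its terms are entire in $x$. The identity therefore extends to complex $x$ and may be differentiated in $x$. This gives the general case.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:freezing}}

Let $D^c=\sum_ac_aD_a$. On each finite-dimensional space $\cE_\lambda$,
\[
U_{\tau/\beta}=\exp\Big[\tau\Big(\frac{\Delta}{2\beta}+D^c\Big)\Big]\ \longrightarrow\ \exp(\tau D^c)\qquad(\beta\to\infty).
\]
The drift $\nabla\log w$ vanishes on $Wz_*$. Hence restriction to this orbit intertwines $D^c$ with the generator of the random walk, which is a bounded operator on $\ell^\infty(Wz_*)$. It follows that $\exp(\tau D^c)e_\lambda(z_*)=\sum_y\Pi_\tau(y)e_\lambda(y)$. The characteristic functions converge, and this proves the weak convergence.

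Let $f$ be continuous with compact support. Multiply \eqref{ode} at $x=z_*$ by $f(y)w(y)$, and integrate over $y$ and over $\tau_1/\beta\leq t\leq\tau_2/\beta$. Since $P_tf(\sigma_az_*)=P_t(f\circ\sigma_a)(z_*)$, we obtain
\begin{multline*}
\frac{P_{\tau_2/\beta}f(z_*)-P_{\tau_1/\beta}f(z_*)}{\beta}\\
=\int_{\tau_1}^{\tau_2}P_{\tau/\beta}\Big[\Big(\frac{|\cdot-z_*|^2}{2\tau^2}-\frac{N}{2\beta\tau}+\frac{|\rho_c|^2}{2}\Big)f-\frac1\tau\sum_ac_a\,f\circ\sigma_a\Big](z_*)\ud\tau .
\end{multline*}
The function $\sum_ac_af\circ\sigma_a$ is bounded and continuous, so we may let $\beta\to\infty$. The left side tends to zero. The limiting integrand is continuous in $\tau$, so it vanishes for every $\tau>0$. Choosing $f$ equal to one at $y$ and zero on the rest of the orbit gives \eqref{ground}.

Similarly, \eqref{first} at $x=z_*$ and $t=\tau/\beta$ gives
\[
t\,\nabla P_tf(z_*)-\tau P_t\Big[\sum_a\frac{c_a\alpha}{a(z_*)}\,f\circ\sigma_a\Big](z_*)=P_t\big[(\cdot-z_*)f\big](z_*).
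\]
By \eqref{derivs}, which is uniform in $\beta$, the first term has norm at most $\sqrt t\,\sup|f|$. It therefore disappears in the limit, and we obtain \eqref{gaudin}.

For the last statement, write \eqref{ground} as $A\Pi_\tau=E\,\Pi_\tau$, where $A=\sum_ac_a\sigma_a$ and $E$ is a positive function on the orbit. The walk is irreducible, so $\Pi_\tau>0$. Let $\psi$ be an absolutely summable solution. After subtracting a multiple of $\Pi_\tau$, we may assume that $\psi(z_*)=0$.

The triangle inequality gives $E|\psi|\leq A|\psi|$. On the other hand, $A$ is symmetric and $A\Pi_\tau$ is bounded, so
\[
\sum_y\Pi_\tau\,A|\psi|=\sum_y|\psi|\,A\Pi_\tau=\sum_y\Pi_\tau\,E|\psi|<\infty .
\]
Thus $E|\psi|=A|\psi|$ everywhere. Whenever $\psi(y)=0$, it follows that $\psi(\sigma_ay)=0$ for all $a$. The reflections generate $W$, so $\psi=0$. \qed

\section{Concluding Remarks}\label{sec:remarks}

We have shown that the TPD of an affine Dunkl process has the same structure as that of an ordinary Dunkl process: it is a Gaussian factor times the image of an exponential under a positive intertwining operator. To see the first-order equations, one must keep the jumps and unroll the circle. The radial TPD is the orbit sum $\bar q_t$, and the factor $y-x$ in \eqref{first} prevents the equations from closing after this summation.

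The factorization \eqref{factor} fails for the noncompact Heckman--Opdam processes, in which $\cot$ is replaced by $\coth$. For $R=\{\pm1\}$ and $k=1$, their semigroup acts on even functions by
\[
f\ \mapsto\ \e^{-t/8}\,\frac{G_t[f\sinh(\cdot/2)](x)}{\sinh(x/2)} .
\]
For suitable bounded $f$ this has a pole at $x=2\pi\ii$, whereas the Gaussian convolution of a bounded function is entire.

We leave two questions open. The constants in Corollary~\ref{cor} do not depend on the number of particles, which suggests that \eqref{factor} has a version for Dyson's model with infinitely many particles. Also, \eqref{HS} determines the propagator of the Haldane--Shastry walk on the affine symmetric group, but it does not give it in closed form. Equations \eqref{gaudin} are of Gaudin type, and it would be interesting to solve them by the Bethe ansatz.

\appendix
\section{Proof of Proposition~\ref{prop}}

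\emph{Part \textup{(i)}.} Choose the sign of each root so that $\ell=\lambda\cdot\alpha^\vee\geq0$. Off the mirrors the series $\sum_mD_{(\alpha,m)}e_\lambda$ converges, so it equals the limit of its Fej\'er means. Then \eqref{Dexp} and the elementary limit \eqref{fejer} give \eqref{triangular}. The statement about lengths follows from $|\lambda-j\alpha|^2=|\lambda|^2-|\alpha|^2j(\ell-j)$.

\medskip
\emph{Cherednik's operators.} Let $r_\alpha=\sigma_{(\alpha,0)}$. On $\Lambda$-periodic trigonometric polynomials, define
\[
C_\xi=\partial_\xi+\ii\sum_{\alpha\in R_+}k_\alpha(\alpha\cdot\xi)\,\frac{1}{\e^{\ii\alpha\cdot x}-1}\,(1-r_\alpha)+\ii\,\rho\cdot\xi .
\]
These are Cherednik's operators for the positive system $-R_+$, written on the compact torus. We use the following standard facts; see \cite{Cherednik91} and \cite[Section 2]{Opdam95}, and \cite{Schapira} for the explicit form of (c).
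\begin{itemize}
\item[(a)] The $C_\xi$ commute, and they preserve the space of trigonometric polynomials with frequencies in any given ball centred at the origin.
\item[(b)] They are skew-symmetric in $L^2(\RR^N/\Lambda,w\ud x)$.
\item[(c)] They satisfy
\[
\sum_jC_j^2+|\rho|^2=\Delta+\sum_{\alpha\in R_+}k_\alpha\Big[\cot\frac{\alpha\cdot x}2\;\partial_\alpha-\frac{|\alpha|^2}{4\sin^2(\alpha\cdot x/2)}(1-r_\alpha)\Big].
\]
\end{itemize}
The right side of (c) is the restriction of $L$ to periodic functions, because $\sum_m(u-2\pi m)^{-2}=1/(4\sin^2(u/2))$.

\medskip
\emph{A change of gauge.} Let $\Theta=\{\theta:0\leq\theta\cdot\alpha^\vee\leq1\text{ for all }\alpha\in R_+\}$. The finite Weyl group and the translations by $Q$ together act transitively on the cells. Hence every closed cell has the form $\nu+\Theta$ with $\nu\in Q$, for a suitable choice of $R_+$. The operators $T_\xi$ and $L$ and the number $|\rho|$ do not depend on this choice.

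Let $\theta\in\Theta$, let $h$ be a periodic trigonometric polynomial, and put $\ell=\theta\cdot\alpha^\vee$ and $u=\alpha\cdot x$. Then
\[
(e_\theta h)(\sigma_ax)=e_\theta(x)\,\e^{-\ii\ell(u-2\pi m)}\,h(r_\alpha x).
\]
The Fourier series of $\ell\mapsto\e^{\ii\ell u}$ on $(0,1)$ gives the first of the following identities, and integration in $\ell$ gives the second:
\begin{align*}
\sum_m\frac{\e^{-\ii\ell(u-2\pi m)}}{u-2\pi m}&=\frac{\ii}{\e^{\ii u}-1}&&(0<\ell<1),\\
\sum_m\frac{\e^{-\ii\ell(u-2\pi m)}}{(u-2\pi m)^2}&=\frac1{4\sin^2(u/2)}+\frac{\ell}{\e^{\ii u}-1}&&(0\leq\ell\leq1).
\end{align*}
We also have $\frac12\cot\frac u2=\frac\ii2+\ii/(\e^{\ii u}-1)$. Inserting the first identity in \eqref{T}, we find that for $\theta$ in the interior of $\Theta$,
\begin{equation}\label{gaugeT}
T_\xi(e_\theta h)=e_\theta\,(C_\xi+\ii\,\theta\cdot\xi)h .
\end{equation}
We insert the second identity in \eqref{L} and use $|\alpha|^2\ell=2\alpha\cdot\theta$. For all $\theta\in\Theta$, this gives
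\begin{align}
e_{-\theta}L(e_\theta h)
&=Lh-|\theta|^2h+2\ii\,\partial_\theta h+\sum_{\alpha\in R_+}k_\alpha(\alpha\cdot\theta)\Big[\ii\cot\frac{\alpha\cdot x}{2}\;h+\frac{2\,h\circ r_\alpha}{\e^{\ii\alpha\cdot x}-1}\Big]\nonumber\\
&=(L+2\ii\,C_\theta-|\theta|^2)h=\Big[\sum_j(C_j+\ii\theta_j)^2+|\rho|^2\Big]h ,\label{gaugeL}
\end{align}
where the last step uses (c).

\medskip
\emph{Parts \textup{(ii)}--\textup{(iv)}.} Part (ii) follows from \eqref{gaugeT}, \eqref{gaugeL} and (a). For $\lambda=\nu+\theta$ with $\theta\in\Theta$, equation \eqref{gaugeL} gives
\[
U_te_\lambda=e_\theta\,\exp\Big(\frac t2\Big[\sum_j(C_j+\ii\theta_j)^2+|\rho|^2\Big]\Big)e_\nu .
\]
By (a), this is the exponential of a polynomial in commuting matrices that act on a finite-dimensional space independent of $\theta$. The coefficients are therefore entire. Applying $-\ii\,\partial/\partial\theta_j$ produces the factor $x_j$ from $e_\theta$ and the factor $t(C_j+\ii\theta_j)$ from the matrix exponential. By \eqref{gaugeT}, this is \eqref{boost}, and (iii) is proved. Finally, by (b) the operator in \eqref{gaugeL} is symmetric, and so is its exponential. This proves (iv). \qed

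\begin{thebibliography}{99}

\bibitem{AKM} S.~Andraus, M.~Katori and S.~Miyashita, Two limiting regimes of interacting Bessel processes, \emph{J. Phys. A} \textbf{47} (2014) 235201; arXiv:1309.2733.

\bibitem{CL} E.~C\'epa and D.~L\'epingle, Brownian particles with electrostatic repulsion on the circle: Dyson's model for unitary random matrices revisited, \emph{ESAIM Probab. Stat.} \textbf{5} (2001) 203--224.

\bibitem{Chapon} F.~Chapon, Affine Dunkl processes of type $\widetilde A_1$, \emph{Ann. Inst. H. Poincar\'e Probab. Stat.} \textbf{48} (2012) 854--870; arXiv:1010.3680.

\bibitem{Cherednik91} I.~Cherednik, A unification of Knizhnik--Zamolodchikov and Dunkl operators via affine Hecke algebras, \emph{Invent. Math.} \textbf{106} (1991) 411--431.

\bibitem{Cherednik95} I.~Cherednik, Elliptic quantum many-body problem and double affine Knizhnik--Zamolodchikov equation, \emph{Commun. Math. Phys.} \textbf{169} (1995) 441--461.

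\bibitem{Defosseux} M.~Defosseux, Kirillov--Frenkel character formula for loop groups, radial part and Brownian sheet, \emph{Ann. Probab.} \textbf{47} (2019) 1036--1055.

\bibitem{Dunkl89} C.~F.~Dunkl, Differential-difference operators associated to reflection groups, \emph{Trans. Amer. Math. Soc.} \textbf{311} (1989) 167--183.

\bibitem{Dunkl91} C.~F.~Dunkl, Integral kernels with reflection group invariance, \emph{Canad. J. Math.} \textbf{43} (1991) 1213--1227.

\bibitem{Dyson} F.~J.~Dyson, A Brownian-motion model for the eigenvalues of a random matrix, \emph{J. Math. Phys.} \textbf{3} (1962) 1191--1198.

\bibitem{Frenkel} I.~B.~Frenkel, Orbital theory for affine Lie algebras, \emph{Invent. Math.} \textbf{77} (1984) 301--352.

\bibitem{Haldane} F.~D.~M.~Haldane, \emph{Phys. Rev. Lett.} \textbf{60} (1988) 635--638.

\bibitem{MS} C.~McSwiggen and S.~Sahi, The Opdam--Cherednik kernel is the Laplace transform of a positive measure, arXiv:2606.15185.

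\bibitem{Opdam93} E.~M.~Opdam, Dunkl operators, Bessel functions and the discriminant of a finite Coxeter group, \emph{Compositio Math.} \textbf{85} (1993) 333--373.

\bibitem{Opdam95} E.~M.~Opdam, Harmonic analysis for certain representations of graded Hecke algebras, \emph{Acta Math.} \textbf{175} (1995) 75--121.

\bibitem{Poly} A.~P.~Polychronakos, Lattice integrable systems of Haldane--Shastry type, \emph{Phys. Rev. Lett.} \textbf{70} (1993) 2329--2331.

\bibitem{RR} H.~Remling and M.~R\"osler, The heat semigroup in the compact Heckman--Opdam setting and the Segal--Bargmann transform, \emph{Int. Math. Res. Not.} (2011) 4200--4225.

\bibitem{Rosler98} M.~R\"osler, Generalized Hermite polynomials and the heat equation for Dunkl operators, \emph{Commun. Math. Phys.} \textbf{192} (1998) 519--542.

\bibitem{Rosler99} M.~R\"osler, Positivity of Dunkl's intertwining operator, \emph{Duke Math. J.} \textbf{98} (1999) 445--463.

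\bibitem{RdJ} M.~R\"osler and M.~de Jeu, Asymptotic analysis for the Dunkl kernel, \emph{J. Approx. Theory} \textbf{119} (2002) 110--126.

\bibitem{RV} M.~R\"osler and M.~Voit, Markov processes related with Dunkl operators, \emph{Adv. Appl. Math.} \textbf{21} (1998) 575--643.

\bibitem{SSV} S.~Sahi, J.~Stokman and V.~Venkateswaran, Quasi-polynomial representations of double affine Hecke algebras, arXiv:2204.13729.

\bibitem{Schapira} B.~Schapira, Contributions to the hypergeometric function theory of Heckman and Opdam: sharp estimates, Schwartz space, heat kernel, \emph{Geom. Funct. Anal.} \textbf{18} (2008) 222--250.

\bibitem{Shastry} B.~S.~Shastry, \emph{Phys. Rev. Lett.} \textbf{60} (1988) 639--642.

\end{thebibliography}

\end{document}
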